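# The Resolution Limit of Non-Common Band SAR Interferometry

Claude

*Autonomous unpublished manuscript*

**Abstract**—Non-common band SAR interferometry combines a high-resolution master image with a slave image that covers a fraction $\alpha\beta$ of its spectrum. We determine the finest resolution that such a pair supports under Gaussian speckle. Suppose that the phase consists of facets of unknown shape and position, with $\ell$ master pixels per real parameter. If $\ell\alpha\beta>1/2$, every pixel of the interferogram can be recovered with an error proportional to the noise, uniformly in the image size. At equality this is impossible, and below it an error floor remains even without noise. The limiting resolution cell therefore has half the area of a slave cell, whatever its shape. In particular, a slave with more than half of the spectrum gives full master resolution for every phase field. For $\alpha\beta<1/2$, common band filtering leaves an error floor at every resolution. The same factor of two governs spectral extrapolation.

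## I. Introduction

Synthetic aperture radar interferometry (InSAR) reads topography and deformation from the phase difference of two images. When the master has high resolution (HR) and the slave has low resolution (LR), both are normally reduced to their common band (CB) [3]. Yang, Chen, Chen, Xi and Liu [1], [2] proposed keeping the non-common band (NCB) of the master. They observed that speckle modulates the interferogram before the lowpass filter acts, so that fine fringes leave a trace in the LR image.

Their $\ell_1$ reconstructions have less phase noise and wider spectra than CB results. However, they report that small patches are lost, that the original resolution is not reached, and that urban scenes are out of scope. This leaves open which losses come from the algorithm and which from the data.

We answer this question for the model
$$\mathbf y=\mathbf P(\mathbf z\circ\mathbf u+\sigma\mathbf w),\qquad u_t=\mathrm e^{-j\phi_t},\tag{1}$$
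where $\mathbf z$ is the master, $\mathbf y$ is the slave, $\boldsymbol\phi$ is the interferometric phase and $\mathbf w$ is noise. The lowpass filter $\mathbf P$ has resolution ratios $\alpha$ and $\beta$. If the phase has one real parameter per $\ell$ master pixels, then stable recovery is possible exactly when
$$\ell\,\alpha\beta>\tfrac12 .\tag{2}$$

Counting equations suggests (2), because each slave cell supplies two real numbers. Such a count says nothing about noise. The problem is nonlinear, and a sinc filter is exponentially ill-conditioned on small regions. Moreover, each region has only its own few speckle samples, so a large image contains many badly conditioned regions. Our main task is to control them all the way down to the threshold.

Two lines of earlier work are close. The first concerns the restricted isometry property (RIP) of random modulation [5]. For a $k$-sparse interferogram with $K$ pixels in the cosine basis, [1] needs about $k^2\log(K/k)$ samples. The chaos method of [6] reduces this to $k\log^2k\log^2K$ for bounded bases [7]. Such bounds contain unspecified constants and do not cover localized features. The second line gives exact measurement rates in terms of information dimension [8]–[10]. Those results use dense or freely designed matrices, whereas the operator in (1) is imposed by the radar.

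This paper makes four contributions.

1. Under (2), we prove a noise-proportional error bound at every pixel. For a fixed accuracy, the estimator runs in time $O(K\log K)$.
2. We prove that no estimator has this property when (2) fails, including at equality.
3. For $\alpha\beta<1/2$, we prove that every method based on the CB pair has an error floor, however large $\ell$ is.
4. We obtain the same threshold for phases with a sparse spectrum at unknown frequencies.

Section II sets up the model. Section III states the resolution limit, and Section IV gives the algorithm. Section V treats examples and spectral extrapolation, and Section VI concludes. The longer proofs are in Appendices A–D.

### Notation

Pixels are indexed by $t\in\mathbb Z_N^2$, and $K=N^2$. We write $|t|$ for the cyclic sup-distance to the origin and put $\langle t\rangle=\exp\sqrt{|t|}$. Thus $\langle s+t\rangle\le\langle s\rangle\langle t\rangle$, and $\sum_t\langle t\rangle^{-a}$ is bounded in $N$ for each $a>0$. The symbol $\circ$ is the entrywise product, $\mathbf 1_S$ is an indicator, and logarithms are natural. Positive constants $c,C$ may change from line to line. They never depend on $N$, the noise level or the true phase.

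## II. Background

### A. The Image Pair

Let $\alpha,\beta\in(0,1]$, with $\alpha N$ and $\beta N$ integers, and put $\rho=\alpha\beta$. The matrix $\mathbf P$ is the orthogonal projection onto the discrete Fourier transform (DFT) frequencies in
$$\Omega=[-\alpha/2,\alpha/2)\times[-\beta/2,\beta/2).$$
Its diagonal entries equal $\rho$. A slave resolution cell has an area of $1/\rho$ pixels.

We use the standard model of fully developed speckle [4]: the entries of $\mathbf z$ and $\mathbf w$ are independent $\mathcal{CN}(0,1)$ variables, independent of the phase. The coherence is $(1+\sigma^2)^{-1/2}$. An estimator sees $(\mathbf z,\mathbf y)$.

In [1], the speckle amplitude is part of the unknown interferogram. We keep it in the known factor $\mathbf z$. The error in the amplitude-weighted interferogram is then $|z_t|\,|\hat u_t-u_t|$.

### B. Resolution of a Scene

A *facet* consists of a finite pixel set $G$ and an integer matrix $\mathbf A$ of full column rank $k\ge1$, with rows indexed by $G$. The phase on $G$ is $\mathbf A\boldsymbol\theta$, where $\boldsymbol\theta\in[0,2\pi)^k$ is arbitrary. Let $r(S)$ be the rank of the rows in $S$. The facet has *resolution* $\ell\ge1$ if
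$$k-r(G\setminus S)\le |S|/\ell\qquad\text{for all }S\subseteq G.\tag{3}$$
In words, changes confined to $n$ pixels have at most $n/\ell$ degrees of freedom. The facet is *tight* if also $|G|=\ell k$.

For example, a constant phase on any $\ell$ pixels is a tight facet. A planar phase on an $a\times b$ rectangle with $a,b\ge2$ is tight with $\ell=ab/3$, because a line contains at most half of the rectangle.

A *dictionary* $\mathcal D$ is a finite list of facets of resolution $\ell$. The class $\mathcal U(\mathcal D)$ contains all interferograms obtained by tiling the image with translates of these facets and choosing their parameters. The tiling is unknown, and there is no bound on jumps or fringe rates. Constants may depend on $\mathcal D,\ell,\alpha,\beta$.

Two dictionaries are worth noting. The single pixel gives all phase fields, with $\ell=1$. For integer $\ell$, the constant facets on connected sets of $\ell$ to $4\ell$ pixels give all fields whose connected regions of constant phase have at least $\ell$ pixels. Indeed, a larger region can be split into two such regions by cutting a spanning tree next to its centroid.

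## III. Resolution Analysis

### A. The Effect of Speckle

All of our bounds for the full image pair start from the following form of Jensen's inequality.

*Lemma 1:* Let $\mathbf V$ have orthonormal columns, and let each of its rows have squared norm $\rho$. For every $\mathbf v$ and every $s>0$,
$$\det\big(s\mathbf I+\mathbf V^*\mathrm{diag}(|v_t|^2)\mathbf V\big)\ge\prod_t(s+|v_t|^2)^{\rho},\tag{4}$$
$$\mathbb E\exp\big(-\|\mathbf V^*(\mathbf z\circ\mathbf v)\|_2^2\big)\le\prod_t(1+|v_t|^2)^{-\rho}.\tag{5}$$

*Proof:* Multiply $\mathbf V$ on the right by a unitary matrix so that the matrix in (4) is diagonal. Its $i$th entry is $\sum_t|V_{ti}|^2(s+|v_t|^2)$. Concavity of the logarithm, summed over $i$, gives (4). The Gaussian expectation in (5) is the reciprocal of this determinant at $s=1$. ∎

This explains (2). An error $T$ times larger than the noise on $\ell$ pixels goes undetected with probability about $T^{-2\ell\rho}$. One real parameter offers only about $T$ distinguishable errors of that size.

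### B. Recovery Above the Limit

Assume (2). Choose a closed centered rectangle $\Omega_0$ of area greater than $1/(2\ell)$, and a number $\kappa>0$, such that
$$[-2\kappa,2\kappa]^2\subseteq\Omega_0,\qquad \Omega_0+[-\kappa,\kappa]^2\subset\operatorname{int}\Omega .$$
For any compact subset of an open set of frequencies, there is a cutoff function that equals one on the former, is supported in the latter, and has Fourier coefficients $O(\exp(-|t|^{2/3}))$. A Gevrey cutoff has these properties [11, Ch. 1].

Let $\mathbf H$ be the filter given by such a cutoff for $\Omega_0+[-\kappa,\kappa]^2$ inside $\operatorname{int}\Omega$. Then $\mathbf H\mathbf P=\mathbf H$ and $|H_{st}|\le C\langle s-t\rangle^{-1}$. We measure the size of a vector near pixel $t$ by
$$\|\mathbf f\|_{(t)}=\max_s|f_s|\,\langle s-t\rangle^{-1/2}.\tag{6}$$

A *competitor* of $\mathbf u$ is an interferogram $\mathbf u'$ obtained by overwriting $\mathbf u$ on any family of disjoint translated facets from $\mathcal D$, with any parameters. Every member of $\mathcal U(\mathcal D)$ is a competitor. We write $\mathbf e=\mathbf z\circ(\mathbf u'-\mathbf u)$.

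*Lemma 2:* Assume (2) and let $M\ge1$. There are $C$ and $N_0$ such that, for all $N\ge N_0$, every fixed phase field, every pixel $t$, and all $\eta>0$ and $T\ge1$,
$$\mathbb P\big\{\text{some competitor has }\|\mathbf H\mathbf e\|_{(t)}\le\eta\text{ and }|e_t|\ge T\eta\big\}\le CT^{-M}.\tag{7}$$

*Proof:* See Appendix A.

Thus the probability of a badly conditioned region decays faster than any given power of its condition number. This leads to our main result.

**Theorem 1.** *Let $\mathcal D$ have resolution $\ell$, let $\ell\alpha\beta>1/2$, and let $p\ge1$. There are $C$ and $N_0$ such that the following hold for $N\ge N_0$.*

*(a) If $\sigma=0$ and $\mathbf u\in\mathcal U(\mathcal D)$, then almost surely no other member of $\mathcal U(\mathcal D)$ gives the same data.*

*(b) Let $0<\eta\le1/2$ and $\sigma\le\eta$. Let $\mathbf u$ be any interferogram within sup-distance $\eta$ of $\mathcal U(\mathcal D)$. Then the output of Algorithm 1 satisfies*
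$$\mathbb E\big(|z_t|\,|\hat u_t-u_t|\big)^p\le C\eta^p\qquad\text{for every pixel }t.\tag{8}$$
*The algorithm uses $O(K\log K)+K\exp(C\log^5(1/\eta))$ arithmetic operations.*

*Proof:* See Section IV-B.

With $\eta=\sigma$ and $p=2$, the mean-square error is $O(\sigma^2)$. This is the order of the Cramér–Rao bound for two HR images.

### C. Failure at and Below the Limit

Fix a tiling by tight facets from $\mathcal D$, and draw all parameters independently and uniformly. We call the result a *random faceted scene*. The tiling may be revealed to the estimator. Define
$$\mathrm{err}(\delta)=\frac1K\sum_t\mathbb P\{|\hat u_t-u_t|>\delta\}.$$

**Theorem 2.** *Consider a random faceted scene of resolution $\ell$.*

*(a) If $\ell\alpha\beta<1/2$, then every estimator satisfies, for all $\sigma\ge0$ and $0<\delta\le1/2$,*
$$\mathrm{err}(\delta)\ge\frac1\ell-2\alpha\beta-\frac{C}{\log(1/\delta)}.\tag{9}$$

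*(b) If $\ell\alpha\beta=1/2$ and $\sigma=0$, then no estimator recovers $\mathbf u$ almost surely.*

*Proof:* See Appendix B.

Take a small fixed $\delta$ in (9) and use $\mathbb P\{|z_t|^2\le s\}\le s$. It follows that the average of the left side of (8) stays above a positive constant, whatever $N$ and $\sigma$ are. Part (b) also excludes (8), since letting $\eta\to0$ would give exact recovery. Condition (2) is therefore necessary and sufficient whenever tight facets tile the image.

### D. Comparison With Common Band Processing

CB filtering, as used in [1], replaces the master by $\mathbf P\mathbf z$. No later processing can undo this loss.

**Theorem 3.** *Let $\alpha\beta<1/2$. Consider a random faceted scene of any resolution $\ell$, whose facets allow all constant phases. There are $C$ and $N_0$ such that, for every multiple $N$ of $N_0$, every estimator based on $(\mathbf P\mathbf z,\mathbf y)$ satisfies*
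$$\mathrm{err}(\delta)\ge\frac1\ell-\frac{C}{\log(1/\delta)}\qquad(\sigma\ge0,\ 0<\delta\le1/2).\tag{10}$$

*Proof:* See Appendix C.

Hence, for $1/(2\ell)<\alpha\beta<1/2$, the ratio of the best CB mean-square error to the best NCB mean-square error is at least $c\sigma^{-2}$ as $\sigma\to0$.

### E. Connections to Phase Retrieval

For $\ell=1$, Theorem 1 recovers $\mathbf z\circ\mathbf u$ from its modulus and just over half of its DFT. After exchanging space and frequency, this is phase retrieval with a partly known signal. Uniqueness from half of the samples is classical when the entire autocorrelation is available [12], and known random backgrounds are studied in [13]. Here the magnitudes are not oversampled, and the error constant does not depend on the dimension. By contrast, worst-case phase retrieval has no uniform stability in infinite dimensions [14].

It matters that the phase is fixed before the speckle is drawn. If $\rho<1$, any sufficiently small $\mathbf e\in\ker\mathbf P$ is the difference of two vectors with moduli $|z_t|$. Some pairs of phase fields therefore always give identical data. For this reason an RIP on all differences cannot prove Theorem 1.

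## IV. Local Search Algorithm

### A. Algorithm Design

The weights in (6) decay quickly, so each pixel can be estimated from a window whose size depends only on the accuracy.

**Algorithm 1.** Compute $\mathbf H\mathbf y$ by the fast Fourier transform. Then do the following for each pixel $t$.

1. Put $B=\{s:|s-t|\le16\log^2(1/\eta)\}$.
2. List all candidates $\mathbf u'$ made of disjoint facets that meet $B$ and together cover it, with parameters in $\eta\mathbb Z\cap[0,2\pi)$.
3. Find a candidate that minimizes
$$J(\mathbf u')=\big\|\mathbf 1_B\circ\mathbf H(\mathbf y-\mathbf 1_B\circ\mathbf z\circ\mathbf u')\big\|_{(t)},$$
and output its value at $t$ as $\hat u_t$.

There are at most $(C/\eta)^{C|B|}$ candidates per pixel. This gives the stated operation count.

### B. Proof of Theorem 1

For (a), a competitor with the same data has $\mathbf H\mathbf e=0$. Apply (7) with $\eta=a/T$ and let $T\to\infty$. For each $a>0$ and each $t$, the probability that such a competitor has $|e_t|\ge a$ is zero. Since all $z_t$ are nonzero almost surely, (a) follows.

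For (b), put
$$Z=\max_s\,(|z_s|+|w_s|)\langle s-t\rangle^{-1/4}.$$
Each moment of $Z$ is bounded in $N$. For the analysis only, extend each candidate by the true $\mathbf u$ outside its facets. It becomes a competitor, and
$$\mathbf H(\mathbf y-\mathbf 1_B\circ\mathbf z\circ\mathbf u')=-\mathbf H\mathbf e+\mathbf H(\sigma\mathbf w+\mathbf 1_{B^c}\circ\mathbf z\circ\mathbf u').$$
By the kernel bound, $|f_s|\le\langle s-t\rangle^b$ for all $s$ implies $|(\mathbf H\mathbf f)_s|\le C\langle s-t\rangle^b$ when $0\le b\le1/2$. Also, $\langle s-t\rangle^{-1/4}\le\eta$ outside $B$. Hence the last term above and $\mathbf 1_{B^c}\circ\mathbf H\mathbf e$ both have norm (6) at most $C\eta Z$. For every candidate, therefore,
$$\big|J(\mathbf u')-\|\mathbf H\mathbf e\|_{(t)}\big|\le C\eta Z.$$

One candidate satisfies $\|\mathbf u'-\mathbf u\|_\infty\le C\eta$, so it has $J\le C\eta Z$. The minimizer thus has $\|\mathbf H\mathbf e\|_{(t)}\le C\eta Z$. Lemma 2, applied at level $\sqrt T\eta$, gives
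$$\mathbb P\{|e_t|\ge T\eta\}\le\mathbb P\{CZ>\sqrt T\}+CT^{-M/2}.$$
Take $M>2p$ and integrate in $T$ to obtain (8). ∎

## V. Examples and Spectral Extrapolation

### A. The Ratio $1/16\times1$

The experiments in [1] use $\alpha\beta=1/16$, for which the limit is $\ell=8$. Theorem 1 covers constant regions of nine pixels. These may be $3\times3$ squares, or strips only one pixel wide in the direction in which the slave is sixteen times coarser.

It also covers $5\times5$ planar facets with arbitrary slopes, for which $\ell=25/3$. Planar $4\times6$ facets lie exactly at the limit and cannot be recovered stably. On a background made of admissible facets, a $16\times16$ patch such as those lost in [1] is well within the limit.

### B. Spectral Extrapolation

Smooth terrain is often described by its spectrum. Let $\Sigma$ be a nonempty set of DFT frequencies that is symmetric about zero. Real fields with spectrum in $\Sigma$ have $|\Sigma|$ real parameters. Let $\mu_\Sigma$ be the law of the centered Gaussian field with flat spectrum on $\Sigma$ and unit variance at each pixel.

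**Theorem 4.** *Let $1\le\ell\le K$.*

*(a) If $\ell\alpha\beta>1/2$ and $0<\sigma\le1$, there is a randomized estimator such that every real $\boldsymbol\phi$ with at most $K/\ell$ nonzero DFT coefficients satisfies*
$$\frac1K\sum_t\mathbb E\log\Big(1+\frac{|\hat u_t-u_t|^2}{4\sigma^2}\Big)\le C\Big(1+\frac{\|\boldsymbol\phi\|_2^2}{K}\Big).\tag{11}$$

*(b) If $\ell\alpha\beta<1/2$, $|\Sigma|\ge K/\ell$ and $\boldsymbol\phi\sim\mu_\Sigma$, then (9) holds for every estimator, even one that knows $\Sigma$.*

*Proof:* See Appendix D.

For phases of bounded mean power, (11) shows that the expected fraction of pixels with error above $T\sigma$ is $O(1/\log T)$. The recoverable phase spectrum can thus have any area less than twice that of the slave band. It may lie anywhere in the master band, at unknown frequencies. The interferogram $\mathrm e^{-j\boldsymbol\phi}$ itself need not be sparse.

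### C. Discussions

These results describe the high-coherence limit. We have not optimized the constants, and they may be large near the threshold or for small $\alpha\beta$. Algorithm 1 is an exhaustive search in each window, so we do not claim that it is practical. No running time is claimed in Theorem 4.

The model assumes homogeneous Gaussian speckle and exact coregistration. Decorrelation within a master pixel, including that caused by steep slopes, must be counted in $\sigma$. All estimates concern the wrapped phase.

## VI. Conclusion

Under Gaussian speckle, the limiting resolution cell of NCB-InSAR has half the area of a slave cell. Neither its shape nor knowledge of the facet boundaries changes this limit. Above the limit the error is proportional to the noise, and below it there is an error floor. When $\alpha\beta<1/2$, CB filtering leaves a floor at every resolution. A practical solver that reaches the limit, and the best constant in (8), remain to be found.

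## Appendix A: Proof of Lemma 2

Let $\mathbf P_0$ be the projection onto the DFT frequencies in $\Omega_0$. For large $N$, its constant diagonal is at least some fixed $\rho_0>1/(2\ell)$. Put $\gamma=2\rho_0-1/\ell>0$, and fix an integer $m\ge8M/\gamma$.

### A. Three Auxiliary Facts

*A window.* There is a vector $\boldsymbol\chi$ with spectrum in $[-\kappa,\kappa]^2$ such that
$$c\langle t\rangle^{-2}\le\chi_t\le C\langle t\rangle^{-2}.\tag{12}$$
To construct it, let $b_s$, $s\in\mathbb Z^2$, be the Fourier coefficients of a nonnegative, nonzero Gevrey cutoff supported in $[-\kappa/2,\kappa/2]^2$. Put $\chi_t=\sum_s|b_s|^2\langle t-s\rangle^{-2}$. Convolution with $|b_s|^2$ gives the spectral support. The term $s=0$ gives the lower bound, and $\langle t-s\rangle^{-1}\le\langle s\rangle/\langle t\rangle$ gives the upper bound.

*Sparse vectors are visible.* For large $N$, every $\mathbf f$ with at most $m$ nonzero entries satisfies
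$$|f_0|\le C\|\mathbf P_0\mathbf f\|_2.\tag{13}$$
For each $s\ne0$ in the support, choose a coordinate with $1\le|s_i|\le N/2$. Let $\xi_s$ be the frequency along that axis with length
$$N^{-1}\min\{\lfloor\kappa N/m\rfloor,\lfloor N/(2|s_i|)\rfloor\}.$$
Then $|\xi_s|\le\kappa/m$ and $c\le|\xi_s\cdot s|\le1/2$. Consider the vector with entries
$$\chi_t\prod_s\frac{\mathrm e^{2\pi j\xi_s\cdot t}-\mathrm e^{2\pi j\xi_s\cdot s}}{1-\mathrm e^{2\pi j\xi_s\cdot s}}.$$
It has bounded Euclidean norm and spectrum in $\Omega_0$. Its inner product with $\mathbf f$ has modulus $\chi_0|f_0|$, which proves (13).

*Covering a facet.* Let $\delta>0$, and let $x_t\ge0$ for $t\in G$. Consider the patterns on the facet that satisfy $|u'_t-u_t|\le C\delta\,\mathrm e^{x_t}$ for all $t\in G$. They can be divided into at most
$$C\exp\Big(\frac1\ell\sum_{t\in G}x_t\Big)\tag{14}$$
classes of sup-diameter at most $\delta$.

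To see this, choose a basis $I$ of the rows of $\mathbf A$ greedily, in increasing order of $x_t$. For every $x\ge0$, (3) gives
$$|I\cap\{x_t>x\}|=k-r(\{x_t\le x\})\le|\{x_t>x\}|/\ell .$$
Integration in $x$ gives $\sum_Ix_t\le\ell^{-1}\sum_Gx_t$. For each $t\in I$, cut the allowed arc into at most $C\mathrm e^{x_t}$ arcs of length at most $c\delta$. The submatrix $\mathbf A_I$ is an invertible integer matrix. A product of these arcs therefore confines $\boldsymbol\theta$, modulo $2\pi$, to $|\det\mathbf A_I|$ sets of diameter $O(c\delta)$. Taking $c$ small proves (14).

### B. Reduction to a Peak

We will prove the following claim. For each fixed pixel $s$, scale $a>0$ and $0<\epsilon\le1$, the probability that some competitor satisfies
$$|e_s|\ge a,\qquad |e_{s'}|\le2a\langle s'-s\rangle,\qquad|(\mathbf H\mathbf e)_{s'}|\le\epsilon a\langle s'-s\rangle\quad\text{for all }s'\tag{15}$$
is at most $C\epsilon^M$.

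The claim implies the lemma. Given a competitor as in (7), let $s$ maximize $|e_s|/\langle s-t\rangle$. Then $|e_s|\ge T\eta\langle s-t\rangle$ and $|e_{s'}|\le|e_s|\langle s'-s\rangle$. Choose the integer $i\ge0$ for which $a=2^iT\eta\langle s-t\rangle$ satisfies $a\le|e_s|<2a$. Then (15) holds with
$$\epsilon=2^{-i}T^{-1}\langle s-t\rangle^{-1/2}.$$
Summing $C\epsilon^M$ over $i$ and $s$ gives (7).

To prove the claim, translate so that $s=0$. By increasing $C$, we may assume that $\epsilon$ is smaller than a constant independent of $N$, $a$ and $\mathbf u$. Put $\Lambda=\log(1/\epsilon)$.

### C. Localization

For a competitor satisfying (15), define
$$\mathbf g=a^{-1}\boldsymbol\chi\circ(\mathbf u'-\mathbf u),\qquad\mathbf h=\mathbf z\circ\mathbf g=a^{-1}\boldsymbol\chi\circ\mathbf e.$$
The spectrum of $\boldsymbol\chi\circ(\mathbf e-\mathbf H\mathbf e)$ avoids $\Omega_0$. By (12) and (15),
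$$|h_0|\ge c,\qquad|h_t|\le C\langle t\rangle^{-1},\qquad\|\mathbf P_0\mathbf h\|_2\le C\epsilon.\tag{16}$$

Let $W=\{t:|t|\le(M+3)^2\Lambda^2\}$. Then $|W|\le C\Lambda^4$ and $\|\mathbf 1_{W^c}\circ\mathbf h\|_2\le\epsilon$. Outside an event of probability at most $|W|(\epsilon^{2M}+\mathrm e^{-\Lambda^2})\le\epsilon^M$, we have
$$\epsilon^M\le|z_t|\le\Lambda\qquad(t\in W).\tag{17}$$
Assume (17). Then $|g_t|\le C\epsilon^{-M}\langle t\rangle^{-1}$ on $W$. In particular, a pixel of $W$ with $|g_t|>\epsilon$ has $|t|\le(M+2)^2\Lambda^2$. Any facet containing such a pixel lies in $W$.

### D. Choice of a Level

Let $n(\tau)$ count the pixels of $W$ with $|g_t|>\tau$. We first show that
$$n(\sqrt\epsilon)\ge m.\tag{18}$$
Otherwise, restrict $\mathbf h$ to these pixels to obtain an $m$-sparse vector $\mathbf f$ with $\|\mathbf h-\mathbf f\|_2\le C\Lambda^3\sqrt\epsilon$. Then (13) and (16) give $c\le|h_0|\le C\Lambda^3\sqrt\epsilon$, which is false for small $\epsilon$.

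Next consider the levels $\tau_i=\epsilon^{3/4}\mathrm e^{-i\sqrt\Lambda}$ for integers $0\le i\le\sqrt\Lambda/4$. All are at least $\epsilon$. Since $1\le n(\tau_i)\le C\Lambda^4$, the count cannot more than double at every step. Choose $i\ge1$ with $n(\tau_i)\le2n(\tau_{i-1})$, and put
$$\tau=\tau_i,\qquad S=\{t\in W:|g_t|>\tau\},\qquad n=|S|.$$
Let $x_t=\lceil\log(|g_t|/\tau)\rceil$ on $S$ and $x_t=0$ elsewhere. Then $x_t\le C\Lambda$. At least half of the pixels of $S$ have $x_t\ge\sqrt\Lambda$. By (18), at least $m$ of them have $x_t\ge\Lambda/4$. Averaging the two resulting bounds gives
$$X:=\sum_tx_t\ge\frac{n\sqrt\Lambda}4+\frac{m\Lambda}8.\tag{19}$$

### E. The Union Bound

A *profile* records $\tau$, $S$, the integers $x_t$, and the types and positions of the facets meeting $S$. Every pixel of $S$ lies in a facet, because $\mathbf u'\ne\mathbf u$ there. For a given $n$, at most $\Lambda^{Cn}$ profiles have the properties established above.

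Fix one such profile. At most $n$ facets meet $S$, and they lie in $W$. On each of them, $|u'_t-u_t|\le a\tau\mathrm e^{x_t}/\chi_t$, and $\chi_t$ varies by a bounded factor. Apply (14) with $\delta=a\tau/\max_G\chi_t$. The competitors with this profile fall into at most $C^n\mathrm e^{X/\ell}$ classes. Within a class, $g_t$ varies by at most $\tau$ for each $t\in S$.

Choose one competitor from each nonempty class, and let $\tilde{\mathbf g}$ be its vector $\mathbf g$ restricted to $S$. The classes and these choices do not involve $\mathbf z$. If any member of the class satisfies (16), and (17) holds, then
$$\|\mathbf P_0(\mathbf z\circ\tilde{\mathbf g})\|_2\le C\epsilon+\Lambda\tau\sqrt{|W|}\le\Lambda^4\tau .$$
We have $|\tilde g_t|\ge\tau\mathrm e^{x_t-1}$ on $S$. Apply Markov's inequality and (5) to $\mathbf v=\tilde{\mathbf g}/(\Lambda^4\tau)$. The displayed event has unconditional probability at most
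$$\mathrm e\prod_{t\in S}\big(1+\Lambda^{-8}\mathrm e^{2x_t-2}\big)^{-\rho_0}\le\Lambda^{Cn}\mathrm e^{-2\rho_0X}.$$
Each profile therefore contributes at most $\Lambda^{Cn}\mathrm e^{-\gamma X}$. By (19), the sum over all profiles is at most
$$\epsilon^{\gamma m/8}\sum_{n\ge1}\big(\Lambda^C\mathrm e^{-\gamma\sqrt\Lambda/4}\big)^n\le\epsilon^M$$
for small $\epsilon$. Adding the probability that (17) fails proves the claim. ∎

## Appendix B: Proof of Theorem 2

### A. A Product Inequality

We first show that a random faceted scene satisfies
$$\mathbb E\prod_tf_t(u_t)^{1/\ell}\le C^K\prod_t\Big(\int f_t\Big)^{1/\ell}\tag{20}$$
for all nonnegative measurable functions $f_t$ on the unit circle. The integrals use normalized arc length.

For a tight facet, (3) says that $|S|/\ell\le r(S)$ for all $S\subseteq G$, with equality at $S=G$. Edmonds' theorem [15] states that a nonnegative vector whose sum on each $S$ is at most $r(S)$, and whose total is $r(G)$, is a convex combination of indicators of bases. Hence $\ell^{-1}\mathbf 1_G=\sum_I\lambda_I\mathbf 1_I$ for convex weights $\lambda_I$.

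On each basis $I$, the values $u_t$ are independent and uniform. Hölder's inequality with weights $\lambda_I$ gives (20) on one facet, with $C=1$. Different facets are independent, so (20) follows.

### B. Part (a)

We use only (20). The argument is an energy-integral estimate, a method that [10] applies to dense Gaussian matrices.

Divide the circle into $\lfloor1/\delta\rfloor$ equal arcs, and let $Q=(Q_t)$ record the arc containing each $u_t$. Write $\mathbf P=\mathbf V\mathbf V^*$, and identify $\mathbf y$ with $\mathbf V^*\mathbf y\in\mathbb C^{\rho K}$. Here $H$, $h$ and $I$ denote entropy, differential entropy and mutual information.

First let $0<\sigma\le1$. Fix a value $q$ of $Q$ with probability $p_q>0$. Let $\mathbf u,\mathbf u'$ be independent scenes conditioned on $Q=q$, and put $\mathbf v=\mathbf u'-\mathbf u$. Then
$$\begin{aligned}\mathrm e^{-h(\mathbf y|\mathbf z,Q=q)}&\le\mathbb E_{\mathbf z}\int p(\mathbf y|\mathbf z,q)^2\,d\mathbf y\\&=\pi^{-\rho K}\,\mathbb E\det\big(2\sigma^2\mathbf I+\mathbf V^*\mathrm{diag}(|v_t|^2)\mathbf V\big)^{-1}\\&\le\mathbb E\prod_t|v_t|^{-2\rho}.\end{aligned}$$
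The first step is Jensen's inequality. The second evaluates, at zero, the density of the difference of two slave images with the same master and independent noise. The third is (4).

Fix $\mathbf u$. Apply (20) to the functions $f_t(\zeta)=|\zeta-u_t|^{-2\ell\rho}$, set to zero outside the arcs $q_t$. Since $2\ell\rho<1$, we have $\int f_t\le C\delta^{1-2\ell\rho}$. The last expectation is therefore at most $p_q^{-1}(C\delta^{1/\ell-2\rho})^K$. Taking logarithms and averaging over $q$ gives
$$h(\mathbf y|\mathbf z,Q)+H(Q)\ge K(1/\ell-2\rho)\log(1/\delta)-CK.$$
Also, $h(\mathbf y|\mathbf z)\le\rho K\log(2\pi\mathrm e)$. Consequently,
$$H(Q|\mathbf y,\mathbf z)\ge K(1/\ell-2\rho)\log(1/\delta)-CK.\tag{21}$$
Lower semicontinuity of mutual information extends (21) to $\sigma=0$. Data processing then extends it to all $\sigma$.

A disk of radius $\delta$ meets at most two of the arcs. Fano's inequality at each pixel gives
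$$H(Q|\text{data})\le K\log4+K\,\mathrm{err}(\delta)\log(1/\delta).\tag{22}$$
Together, (21) and (22) prove (9).

### C. Part (b)

The scenes on the fixed tiling form a torus of dimension $K/\ell=2\rho K$, with the uniform law. For fixed $\mathbf z$, the observation is a real-analytic map from this torus into a real vector space of the same dimension.

Suppose first that its Jacobian is not identically zero. It is then nonzero almost everywhere, so $\mathbf y$ has a density. By Sard's theorem, $\mathbf y$ is almost surely a regular value. The map is not onto, so its degree modulo two is zero. The fiber over $\mathbf y$ thus has a positive even number of points. By the area formula, each has positive posterior probability.

If the Jacobian vanishes identically, the rank is constant and smaller than the dimension on an open set of full measure. By the constant rank theorem, the posterior then has no atoms. In neither case is $\mathbf u$ a function of the data. ∎

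## Appendix C: Proof of Theorem 3

It suffices to take $\sigma=0$, since an estimator can add noise itself. Use the notation of Appendix B, and put $\mathbf U=\mathrm{diag}(\mathbf u)$. Given $\mathbf u$ and $\mathbf P\mathbf z$, the slave is Gaussian with covariance
$$\mathbf R(\mathbf u)=\mathbf V^*\mathbf U(\mathbf I-\mathbf P)\mathbf U^*\mathbf V.$$
Its unconditional covariance is $\mathbf I$, and $\mathbf P\mathbf z$ is independent of $\mathbf u$. Hence
$$I(\mathbf u;\mathbf P\mathbf z,\mathbf y)\le-\mathbb E\log\det\mathbf R(\mathbf u).\tag{23}$$
We bound this determinant for one scene, and then on average.

*One scene.* We use oblique stripes, a periodic version of the sampling sets of Matei and Meyer [16]. Let $L$ be a large even integer, let $N_0=L^2$, and give pixel $t$ the residue $\iota(t)=t_1+Lt_2\bmod L^2$.

Mark one pixel in each facet. Set $\mathbf u^0=1$ on the facet if the marked residue lies in $[0,L^2/2)$, and $\mathbf u^0=-1$ otherwise. Residues vary cyclically by at most $CL$ on a facet. There are therefore two runs of at least $L^2/2-CL$ consecutive residues on which $\mathbf u^0$ equals $1$ and $-1$, respectively.

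Multiplication by a function of $\iota(t)$ couples only frequencies in the same coset of the group generated by $(L^{-2},L^{-1})$. A coset consists of $L$ equally spaced rows of $L$ equally spaced points. It meets $\Omega$ in at most $(\alpha L+1)(\beta L+1)$ points. Since $\rho<1/2$, we can fix $L$ so that this number is smaller than the length of each run.

Up to a unimodular factor, the component of a lowpass vector in one coset is a sum of at most that many distinct exponentials in $\iota(t)$. By the Vandermonde determinant, a nonzero such sum cannot vanish on a run. There are only finitely many possible sets of exponents. Hence every lowpass vector has at least a fraction $c$ of its energy on each run.

With $\mathbf U^0=\mathrm{diag}(\mathbf u^0)$, this gives $\|\mathbf V^*\mathbf U^0\mathbf V\|\le1-2c$. Therefore
$$\mathbf R(\mathbf u^0)=\mathbf I-(\mathbf V^*\mathbf U^0\mathbf V)^2\succeq c\,\mathbf I.$$

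*The average.* As a function of all facet parameters, define
$$\Phi(\boldsymbol\theta)=\det\big(\mathbf V^*\mathbf U(\mathbf I-\mathbf P)\mathbf U^0\mathbf V\big).$$
This determinant is affine in each $u_t$. It is thus a trigonometric polynomial of bounded degree in each of its $K/\ell$ parameters. At the parameters of $\mathbf u^0$, it is at least $c^K$.

Factoring a polynomial $f$ of degree $d$ shows that $|f(\zeta)|\le2^d\exp\int\log|f|$ for $|\zeta|=1$. Apply this in one variable at a time, as in Mahler [17]. The result is $\mathbb E\log|\Phi|\ge-CK$. The Cauchy–Binet formula and the Cauchy–Schwarz inequality give
$$|\Phi|^2\le\det\mathbf R(\mathbf u)\det\mathbf R(\mathbf u^0)\le\det\mathbf R(\mathbf u).$$
The information in (23) is therefore at most $CK$.

Finally, (20) applied to indicators of arcs gives $H(Q)\ge(K/\ell)\log(1/\delta)-CK$. Conditioning on the CB pair reduces this entropy by at most $CK$. Inequality (22) now proves (10). ∎

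## Appendix D: Proof of Theorem 4

We use the geometric Brascamp–Lieb inequality [18] in Gaussian form. If unit vectors $\mathbf a_t$ and positive weights $c_t$ satisfy $\sum_tc_t\mathbf a_t\mathbf a_t^T=\mathbf I$, then a standard Gaussian vector $\boldsymbol\xi$ satisfies
$$\mathbb E\prod_tf_t(\mathbf a_t^T\boldsymbol\xi)^{c_t}\le\prod_t\big(\mathbb Ef_t(\xi_1)\big)^{c_t}\qquad(f_t\ge0).$$
Let $n=|\Sigma|$. The projection onto real fields with spectrum in $\Sigma$ has constant diagonal $n/K$. Taking $c_t=n/K$ gives
$$\int\prod_tf_t(\psi_t)\,d\mu_\Sigma(\boldsymbol\psi)\le\prod_t\big(\mathbb Ef_t(\xi_1)^{K/n}\big)^{n/K}.\tag{24}$$

For (b), we have $K/n\le\ell$, and the wrapped standard Gaussian has a bounded density. Thus (24) and the monotonicity of $L^p$ norms imply (20). Appendix B then gives (9).

For (a), we use a tempered posterior and the variational argument of Zhang [19]. Let
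$$\mu=\sum_\Sigma\sigma^{-|\Sigma|}\mu_\Sigma,\qquad\mathcal L(\boldsymbol\psi)=\exp\Big(-\frac{\|\mathbf y-\mathbf P(\mathbf z\circ\mathrm e^{-j\boldsymbol\psi})\|_2^2}{2\sigma^2}\Big),$$
where the sum runs over all nonempty symmetric sets of size at most $K/\ell$. Draw $\hat{\boldsymbol\phi}$ from the probability measure proportional to $\mathcal L\,d\mu$, and output $\hat{\mathbf u}=\mathrm e^{-j\hat{\boldsymbol\phi}}$.

Put $R(\boldsymbol\psi)=\mathcal L(\boldsymbol\psi)/\mathcal L(\boldsymbol\phi)$, $\mathbf v=\mathrm e^{-j\boldsymbol\psi}-\mathbf u$ and $D(\boldsymbol\psi)=\sum_t\log(1+|v_t|^2/(4\sigma^2))$. Integrating over the noise and applying (5) gives
$$\mathbb ER(\boldsymbol\psi)=\mathbb E\exp\Big(-\frac{\|\mathbf P(\mathbf z\circ\mathbf v)\|_2^2}{4\sigma^2}\Big)\le\mathrm e^{-\rho D(\boldsymbol\psi)}.$$
Choose $\rho_1$ with $1/(2\ell)<\rho_1<\rho$. Apply Jensen's inequality first to the posterior and then to the data. This yields
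$$(\rho-\rho_1)\,\mathbb ED(\hat{\boldsymbol\phi})\le\log\int\mathrm e^{-\rho_1D}d\mu-\mathbb E\log\int R\,d\mu.\tag{25}$$

For the first term, take $f_t(x)=(1+|\mathrm e^{-jx}-u_t|^2/(4\sigma^2))^{-\rho_1}$ in (24). Since $f_t\le1$, $K/n\ge\ell$ and $2\ell\rho_1>1$,
$$\mathbb Ef_t(\xi_1)^{K/n}\le\mathbb Ef_t(\xi_1)^\ell\le C\sigma.$$
Each set $\Sigma$ contributes at most $\sigma^{-n}(C\sigma)^n=C^n$ to the integral. There are at most $2^K$ sets, so the first term is at most $CK$.

For the second term, choose an admissible $\Sigma$ containing the spectrum of $\boldsymbol\phi$. Let $\nu$ be the law of $\boldsymbol\phi+\sigma\boldsymbol\psi$ with $\boldsymbol\psi\sim\mu_\Sigma$. The formula for Gaussian relative entropy gives
$$\mathrm{KL}(\nu\|\mu_\Sigma)\le n\log(1/\sigma)+\tfrac12\|\boldsymbol\phi\|_2^2 .$$
Also, $\mathbb E\log R=-\rho\|\mathbf v\|_2^2/(2\sigma^2)$, whose average under $\nu$ is at least $-K/2$. By Jensen's inequality,
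$$\mathbb E\log\int R\,d\mu\ge n\log(1/\sigma)-\mathrm{KL}(\nu\|\mu_\Sigma)-\frac K2\ge-\frac{K+\|\boldsymbol\phi\|_2^2}{2}.$$
Substitution in (25) proves (11). ∎
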